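\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Proj}{\mathbf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Crit}{\mathrm{Crit}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\detp}{{\det}_{+}}
\renewcommand{\Re}{\operatorname{Re}}

\title{The Pure Spherical Model Asymptotically Maximizes the Ground State Energy among Complex Gaussian Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

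\begin{abstract}
We show that the ground-state formula of the pure multi-species spherical spin glass bounds the expected variance-normalized maximum of every centered circular complex Gaussian polynomial of the same multidegree and number of variables. The covariance is arbitrary, the bound holds in every dimension, and the complex pure model attains it asymptotically. The proof rests on a comparison principle: the upper tail of the maximum of one such model is at most the expected number of local maxima above that level in any non-degenerate one. As an application, we bound the limit shape of exponential last passage percolation in every dimension, with equality in the plane. For real polynomials the bound on the squared maximum holds with an extra factor of $2$, which cannot be lowered uniformly in the degree.
\end{abstract}

\section{Introduction}

Bipartite and multi-species spin glasses are the basic examples of mean-field models with non-convex covariance, where Guerra's interpolation \cite{Guerra} gives no bound. For the pure spherical bipartite model of \cite{AC}, Kivimae \cite{Kivimae} found the ground-state energy at large degrees by counting critical points instead. In this work we show that, over the complex numbers, such a count does much more. It controls every Gaussian polynomial of the same degrees, whatever its covariance.

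Fix $d\ge 1$ and vectors of positive integers $n=(n_1,\dots,n_d)$ and $p=(p_1,\dots,p_d)$, and put $N=\sum_i n_i$. Let $\cP$ be the space of complex polynomials in $x=(x_1,\dots,x_d)\in\prod_i\C^{n_i}$ which are homogeneous of degree $p_i$ in $x_i$. A \emph{Gaussian model of type $(n,p)$} is a finite sum $f=\sum_a g_af_a$, where the $f_a\in\cP$ are deterministic and not all zero, and the $g_a$ are independent standard complex Gaussians (so $\E|g_a|^2=1$ and $\E g_a^2=0$). We call it \emph{non-degenerate} if the $f_a$ span $\cP$. We study
\begin{equation}
M(f)=\sup\Big\{\frac{|f(x)|^2}{\E|f(x)|^2}:\ \E|f(x)|^2>0\Big\},
\end{equation}
so that $\sqrt{M(f)/N}$ is the ground-state energy per site. The \emph{pure model} $h=h_{n,p}$ is the non-degenerate model with covariance
\begin{equation}
\E[h(x)\overline{h(x')}]=\prod_{i=1}^d(x_i,x_i')^{p_i},
\end{equation}
where $(\cdot,\cdot)$ is the Hermitian inner product. For $z\in(0,\infty)^d$ define
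\begin{equation}\label{eq:UV}
U(z)=1+\sum_{i=1}^d\frac{p_i}{z_i},\qquad V(z)=\sum_{i=1}^dn_i\log(1+z_i),\qquad \Lambda(n,p)=\inf_zU(z)V(z).
\end{equation}
These definitions make sense for all $n\in(0,\infty)^d$.

The constant $\Lambda$ is known from the real pure models. For proportions $\gamma=(\gamma_1,\gamma_2)$, the number $\sqrt{\Lambda(\gamma,p)}$ is the outermost zero of the annealed complexity computed by McKenna \cite{McKenna}, and is the ground-state energy obtained in \cite{Kivimae} for $p_1,p_2\ge 97$ (see Remark \ref{rem:constants}). The functions $U$ and $V$ are due to Subag \cite{SubagTAP}, who derived this value for all real pure multi-species models, assuming that certain free energies converge. Our main result is the following.

\begin{theorem}\label{thm:main}
For every Gaussian model $f$ of type $(n,p)$ and every $z\in(0,\infty)^d$,
\begin{equation}\label{eq:main}
\E\exp\Big(\frac{M(f)}{U(z)}\Big)\le\prod_{i=1}^d(1+z_i)^{n_i}.
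\end{equation}
In particular, $\E M(f)\le\Lambda(n,p)$. If $d$ and $p$ are fixed and $N\to\infty$ with $n_i/N\to\gamma_i>0$, then
\begin{equation}\label{eq:sharp}
\lim_{N\to\infty}\frac1N\sup_f\E M(f)=\lim_{N\to\infty}\frac1N\E M(h_{n,p})=\Lambda(\gamma,p),
\end{equation}
where the supremum is over all Gaussian models of type $(n,p)$.
\end{theorem}

Behind this result is a comparison principle. For a non-degenerate model $f'$, let $\Crit_{f'}(u)$ count the local maxima of $|f'|^2/\E|f'|^2$ on $\prod_i\Proj(\C^{n_i})$ which have invertible Hessian and value greater than $u$. The usual first moment bound is $\P(M(f')>u)\le\E\Crit_{f'}(u)$. We show that the two sides may be computed in different models.

\begin{theorem}\label{thm:comparison}
Let $f$ and $f'$ be Gaussian models of the same type, with $f'$ non-degenerate. Then for all $u>0$,
\begin{equation}
\P(M(f)>u)\le\E\,\Crit_{f'}(u).
\end{equation}
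\end{theorem}

No relation between the two covariances is assumed. When the pure model has only one local maximum, we obtain exact stochastic domination.

\begin{corollary}\label{cor:bilinear}
Let $f$ be any Gaussian model with $d=2$ and $p=(1,1)$, and let $G$ be an $n_1$-by-$n_2$ matrix of independent standard complex Gaussians. Then $\P(M(f)>u)\le\P(\|G\|^2>u)$ for all $u>0$.
\end{corollary}

Since the covariance is arbitrary, the theorems also reach lattice models. Place independent exponential weights of mean one on $\mathbb Z^d$. Let $L(n)$ be the largest total weight of a path from $(1,\dots,1)$ to $n$, each step of which increases one coordinate by one. The shape function of this last passage percolation model is $g(\gamma)=\lim_{m\to\infty}m^{-1}\E L(\lceil m\gamma\rceil)$; see \cite{Martin}.

\begin{corollary}\label{cor:lpp}
For $p=(1,\dots,1)$, the inequality \eqref{eq:main} holds with $L(n)$ in place of $M(f)$. Thus for every $d$ and $\gamma\in(0,\infty)^d$,
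\begin{equation}\label{eq:lpp}
g(\gamma)\le\inf_{z\in(0,\infty)^d}\Big(1+\sum_{i=1}^d\frac1{z_i}\Big)\sum_{i=1}^d\gamma_i\log(1+z_i).
\end{equation}
\end{corollary}

For $d=2$ the right-hand side is $(\sqrt{\gamma_1}+\sqrt{\gamma_2})^2$, which is the exact shape found by Rost \cite{Rost}. In fact $L(n)$ then has the law of $\|G\|^2$, by a theorem of Johansson \cite{Johansson}. For $d\ge3$ no formula is known; estimates up to constants appear in \cite{BSV}. Taking $z_i=9/5$ in \eqref{eq:lpp} gives
\begin{equation}
g(1,1,1)\le 8\log(14/5)<8.237.
\end{equation}
A union bound over paths gives about $9.87$, and the simulations of \cite{OKRM} indicate a true value of about $7.9$.

The complex structure is essential. A \emph{real} Gaussian model is defined as above with real polynomials $f_a$ and standard real Gaussians $g_a$, and we write $M_\R(f)$ for the supremum over real $x$.

\begin{corollary}\label{cor:real}
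Every real Gaussian model of type $(n,p)$ satisfies $\E M_\R(f)\le2\Lambda(n,p)$. No constant smaller than $2$ works for all $(n,p)$, even when $d=1$.
\end{corollary}

We now discuss related work. The complexity approach to ground states goes back to \cite{ABC,Subag2}. For real multi-species spherical models, balanced cases were treated in \cite{BS}, and the free energy without convexity is the subject of \cite{CM}. Over $\C$, Dartois and McKenna bounded the injective norm of tensors with independent entries by the Kac-Rice formula \cite{DM1} and by a non-asymptotic moment method \cite{DM2}, and skew-symmetric tensors are treated in \cite{DR}. Each of these works concerns a particular family of highly symmetric covariances.

For arbitrary covariance, $\sqrt{M(f)}$ is the supremum of a standard Gaussian process over the normalized image of a polynomial map. Such suprema can be estimated through tube volumes or covering numbers \cite{Lotz,ZK}, but those methods do not give the sharp constant. Theorem \ref{thm:main} shows, for example, that the squared correlation of a standard complex Gaussian tensor in $\bigotimes_i\C^{n_i}$ with unit tensors of rank at most $R$ has expected supremum at most $R\Lambda(n,(1,\dots,1))$, for every $R$. In the opposite direction, Klartag \cite{Klartag} proved a sharp lower bound on the Gaussian measure of tubes around complex analytic sets. We are not aware of an earlier form of Theorem \ref{thm:comparison} or of \eqref{eq:main}.

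The idea of the proof is to pass through a quantity that does not depend on the covariance. All non-degenerate models of one type live on the same projective variety, and differ only in the inner product on the ambient space. We count the linear conditions needed for a polynomial of large degree to vanish to high order along this variety. In any inner product, a Bergman kernel estimate shows that the normalized count dominates the tail of the maximum. In any other, the weak holomorphic Morse inequality of Demailly \cite{Demailly} bounds it by a curvature integral, which turns out to be the Kac-Rice integral for local maxima. Bergman kernels of sections vanishing along subvarieties are a familiar tool in complex geometry; see \cite{CMN} and its references. We then evaluate the integral in the pure model, where the Hessian has the same variance profile as the rescaled Hessian of \cite{Kivimae}, and remove all error terms by adding independent copies of $f$. The lower bound for $h$, which is needed only for \eqref{eq:sharp}, adapts the TAP argument of \cite{SubagTAP}.

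The paper is organized as follows. Section \ref{sec:outline} states the auxiliary results and deduces both theorems from them. These results are proved in Sections \ref{sec:lemmas}, \ref{sec:complexity} and \ref{sec:lower}, and the corollaries in Section \ref{sec:cor}. Appendix \ref{app:cov} describes the Hessian of the pure model, and Appendix \ref{app:KR} derives the Kac-Rice formula.

\subsection{Notation}\label{sec:notation}

Hermitian inner products are linear in the first argument, and $\|A\|$ is the operator norm. For a Hermitian matrix $Q$, we set $\detp Q=\det Q$ if $Q$ is positive definite, and $\detp Q=0$ otherwise.

Let $W=\cP^*$ and $D=\dim W$. Evaluation at points embeds $\prod_i\Proj(\C^{n_i})$ as a compact complex submanifold $X\subseteq\Proj(W)$, the Segre-Veronese variety. We write $r=N-d$ for its dimension and $c=D-1-r$ for its codimension. Let $\hat X\subset W\setminus\{0\}$ be the cone over $X$. For $x\in\hat X$, let $T_x\subseteq W$ be the tangent space of $\hat X$ at $x$. It has dimension $r+1$ and contains $x$.

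A non-degenerate model determines the inner product $(\lambda,\lambda')=\E[\lambda(f)\overline{\lambda'(f)}]$ on $W$. If $G$ is a standard complex Gaussian vector for this inner product, then $|f|^2/\E|f|^2$ has the law of the field $|(x,G)|^2/|x|^2$ on $X$, and we identify the two.

Given such an inner product and a unit vector $x\in\hat X$, choose orthonormal coordinates $W=\C\oplus\C^r\oplus\C^c$ with $x=(1,0,0)$ and $T_x=\C\oplus\C^r$. Near $[x]$, the manifold $X$ has a holomorphic parametrization
\begin{equation}\label{eq:graph}
x(\zeta)=(1,\zeta,\theta(\zeta)),\qquad\zeta\in\C^r,\qquad\theta(\zeta)=O(|\zeta|^2).
\end{equation}
For $w\in T_x^\perp=\C^c$, let $A_{x,w}$ be the complex symmetric matrix of second derivatives of $\zeta\mapsto(\theta(\zeta),w)$ at $0$. Its singular values depend only on $[x]$ and $w$. We normalize the Fubini-Study volume $\vol$ on $X$ to have density one at $\zeta=0$. With this convention $\Proj(\C^{\ell+1})$ has volume $\pi^\ell/\ell!$. Finally, with $G_x$ a standard complex Gaussian vector in $T_x^\perp$, we put
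\begin{equation}\label{eq:rho}
\rho_f(v)=\frac{e^{-v}}{\pi^r}\int_X\E\big[\detp(vI-A_{x,G_x}^*A_{x,G_x})\big]\,d\vol(x).
\end{equation}

\section{Outline of the Proof of Theorems \ref{thm:main} and \ref{thm:comparison} and Auxiliary Results}\label{sec:outline}

We begin with the Kac-Rice formula for local maxima, in the form used for holomorphic sections in \cite{DSZ}.

\begin{lemma}\label{lem:KR}
For a non-degenerate model $f$ and $u>0$, we have $\E\,\Crit_f(u)=\int_u^\infty\rho_f(v)\,dv$.
\end{lemma}

Next we define the count that links different models. Let $\cS_k$ be the space of homogeneous polynomials of degree $k$ on $W$, and write $\partial_x$ for the derivative in the direction $x\in W$. For $-1\le j\le k$ and $t\in(0,1)$, put
\begin{equation}
\cS_{k,j}=\{F\in\cS_k:\partial_x^{j+1}F\equiv0\text{ for all }x\in\hat X\},\qquad
\delta_k(t)=1-\frac{\dim\cS_{k,\lfloor tk\rfloor}}{\dim\cS_k}.
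\end{equation}
The spaces $\cS_{k,j}$ increase from $\cS_{k,-1}=0$ to $\cS_{k,k}=\cS_k$. No inner product enters these definitions.

\begin{lemma}\label{lem:bergman}
For every non-degenerate model $f$ and $t\in(0,1)$,
\begin{equation}
\P(M(f)>t|G|^2)\le\liminf_{k\to\infty}\delta_k(t).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:morse}
Suppose that $c\ge1$. For every non-degenerate model $f$ and $t\in(0,1)$,
\begin{equation}
\limsup_{k\to\infty}\delta_k(t)\le\frac{(D-1)!}{(c-1)!}\int_t^1(1-a)^{c-1}J_f(a,1-a)\,da,
\end{equation}
where, with $w$ uniform on the unit sphere of $T_x^\perp$,
\begin{equation}
J_f(v,y)=\frac1{\pi^r}\int_X\E\big[\detp(vI-yA_{x,w}^*A_{x,w})\big]\,d\vol(x).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:comparison}]
If $h$ is independent of $f$, then $f+\epsilon h$ is non-degenerate for $\epsilon>0$, and $M(f)\le\liminf_{\epsilon\to0}M(f+\epsilon h)$. By Fatou's lemma we may therefore assume that $f$ is non-degenerate. If $c=0$, then $X=\Proj(W)$. In that case the field of each non-degenerate model has a single local maximum, with invertible Hessian and value $|G|^2$, and the theorem holds with equality. So suppose that $c\ge1$.

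The variable $R=|G|^2$ has density $R^{D-1}e^{-R}/(D-1)!$ and is independent of $M(f)/|G|^2\in[0,1]$. Condition on $R>u$ and set $t=u/R$. Applying Lemma \ref{lem:bergman} to $f$ and Lemma \ref{lem:morse} to $f'$ gives
\begin{equation}
\P(M(f)>u)\le\int_u^\infty\int_{u/R}^1R^{D-1}e^{-R}\frac{(1-a)^{c-1}}{(c-1)!}J_{f'}(a,1-a)\,da\,dR.
\end{equation}
Substitute $v=aR$ and $y=(1-a)R$, so that $dv\,dy=R\,da\,dR$. Since $J_{f'}$ is homogeneous of degree $r$ and $D-2=r+c-1$, the integral becomes
\begin{equation}
\int_u^\infty e^{-v}\int_0^\infty\frac{y^{c-1}e^{-y}}{(c-1)!}J_{f'}(v,y)\,dy\,dv=\int_u^\infty\rho_{f'}(v)\,dv.
\end{equation}
The last equality uses the polar decomposition $G_x=\sqrt y\,w$. Lemma \ref{lem:KR} completes the proof.
\end{proof}

To prove Theorem \ref{thm:main}, we first reduce \eqref{eq:UV} to one parameter. For $b>0$, let $z_i(b)$ be the positive solution of
\begin{equation}\label{eq:curve}
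n_iz_i^2=b^2p_i(1+z_i),
\end{equation}
and write $U_b=U(z(b))$, $V_b=V(z(b))$ and $E_b=bU_b$. We abbreviate $\Lambda=\Lambda(n,p)$.

\begin{lemma}\label{lem:curve}
For each $z\in(0,\infty)^d$ there is $b>0$ with $U_b=U(z)$ and $V_b\le V(z)$. Moreover, there is $b_*\ge0$ such that $dE_b/db>0$ and $U_bV_b>\Lambda$ for $b>b_*$, and such that both $U_bV_b$ and $E_b^2$ tend to $\Lambda$ as $b\downarrow b_*$.
\end{lemma}

The next estimate concerns the complexity of the pure model. We write $mn+1$ for $(mn_1+1,\dots,mn_d+1)$, and $\rho_m$ for the function \eqref{eq:rho} of $h_{mn+1,p}$.

\begin{proposition}\label{prop:complexity}
Fix $n$, $p$ and $b>b_*$. Then
\begin{equation}
\limsup_{m\to\infty}\frac1m\log\int_{mU_bV_b}^\infty e^{v/U_b}\rho_m(v)\,dv\le V_b.
\end{equation}
\end{proposition}

The last ingredient is the matching lower bound.

\begin{proposition}\label{prop:lower}
Fix $d$ and $p$, and let $N\to\infty$ with $n_i/N\to\gamma_i>0$. Then
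\begin{equation}
\liminf_{N\to\infty}\E\sqrt{M(h_{n,p})/N}\ge\sqrt{\Lambda(\gamma,p)}.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:curve}, it is enough to prove \eqref{eq:main} for $z=z(b)$. Suppose first that $b>b_*$. Take independent copies $f^1,\dots,f^m$ of $f$ and set
\begin{equation}
F_m(x^1,\dots,x^m)=\sum_{l=1}^mf^l(x^l).
\end{equation}
Group $(x_i^1,\dots,x_i^m)$ into one block and add an unused variable to it. Then $F_m$ is a Gaussian model of type $(mn+1,p)$.

Write $\sigma^2(x)=\E|f(x)|^2$, and take any points $x^l$ with $\sigma^2(x^l)>0$. By rescaling $x_1^l$, we can multiply the $l$-th summand by any complex number. With the multipliers $\overline{f^l(x^l)}/\sigma^2(x^l)$, both $F_m$ and its variance function take the value $\sum_l|f^l(x^l)|^2/\sigma^2(x^l)$. Hence $M(F_m)\ge\sum_lM(f^l)$.

Put $s=1/U_b$ and $u_0=mU_bV_b$. Theorem \ref{thm:comparison} with $f'=h_{mn+1,p}$, together with Lemma \ref{lem:KR}, gives
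\begin{equation}
\big(\E e^{sM(f)}\big)^m\le e^{su_0}+\int_{u_0}^\infty se^{su}\,\P(M(F_m)>u)\,du\le e^{mV_b}+\int_{u_0}^\infty e^{sv}\rho_m(v)\,dv.
\end{equation}
Taking $m$-th roots and using Proposition \ref{prop:complexity}, we obtain $\E e^{M(f)/U_b}\le e^{V_b}$.

If $b\le b_*<b'$, then $U_b\ge U_{b'}$, so Jensen's inequality gives
\begin{equation}
U_b\log\E e^{M(f)/U_b}\le U_{b'}\log\E e^{M(f)/U_{b'}}\le U_{b'}V_{b'}.
\end{equation}
As $b'\downarrow b_*$, the right-hand side tends to $\Lambda\le U_bV_b$. This proves \eqref{eq:main}, and $\E M(f)\le\Lambda$ follows from Jensen's inequality.

Finally, $\Lambda(\cdot,p)$ is non-decreasing in each coordinate and homogeneous of degree one. It is therefore continuous on $(0,\infty)^d$, and $\Lambda(n,p)/N\to\Lambda(\gamma,p)$. Together with Proposition \ref{prop:lower}, this gives \eqref{eq:sharp}.
\end{proof}

\section{Proof of Lemmas \ref{lem:bergman}, \ref{lem:morse}, and \ref{lem:curve}}\label{sec:lemmas}

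The first two proofs use the same elementary fact. Let $\mathcal F$ be a finite-dimensional space of continuous functions, or of continuous sections of a Hermitian line bundle, equipped with an $L^2$ norm. If $(F_l)$ is an orthonormal basis, its Bergman function satisfies
\begin{equation}\label{eq:bergman}
B_{\mathcal F}(y):=\sup_{F\in\mathcal F,\ \|F\|\le1}|F(y)|^2=\sum_l|F_l(y)|^2,\qquad\int B_{\mathcal F}=\dim\mathcal F.
\end{equation}
In particular, $B_{\mathcal F}$ increases with $\mathcal F$.

\begin{proof}[Proof of Lemma \ref{lem:bergman}]
Give $\cS_k$ the $L^2$ norm of the uniform probability measure on the unit sphere of $W$. In any orthonormal coordinates $y_1,\dots,y_D$, the monomials
\begin{equation}
\Big(\frac{k!}{\alpha!}\dim\cS_k\Big)^{1/2}y^\alpha,\qquad|\alpha|=k,
\end{equation}
form an orthonormal basis. Given a unit vector $x\in\hat X$, take it as the first coordinate vector. Then $\cS_{k,j}$ lies in the span of the monomials with $\alpha_1\le j$. By \eqref{eq:bergman} and the multinomial theorem, for $|y|=1$ we have
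\begin{equation}
\frac{B_{\cS_{k,j}}(y)}{\dim\cS_k}\le\sum_{l=0}^j\binom kl a^l(1-a)^{k-l},\qquad a=|(x,y)|^2.
\end{equation}
The left-hand side does not depend on $x$, so for each $y$ we may choose $x$ to maximize $a$. Now take $y=G/|G|$ and $j=\lfloor tk\rfloor$, and average over $G$. We obtain $\delta_k(t)\ge\P(K>tk)$, where, given $G$, the variable $K$ is binomial with parameters $k$ and $M(f)/|G|^2$. The claim follows from the law of large numbers and Fatou's lemma.
\end{proof}

For Lemma \ref{lem:morse} we need the weak holomorphic Morse inequality \cite{Demailly}, summed over a family of line bundles. We include the short proof, following Berman \cite{Berman}, to make the uniformity clear.

Let $Y$ be a compact complex manifold of dimension $\ell\ge1$ with a smooth positive volume form $\nu$. Let $L_1,L_2$ be holomorphic line bundles on $Y$ with smooth Hermitian metrics. At $y\in Y$, choose holomorphic coordinates in which $\nu$ has density one at $y$, and a local holomorphic frame of $L_i$ with squared norm $e^{-\phi_i}$. Let $Q_i(y)$ be the Hermitian matrix $\partial\bar\partial\phi_i(y)$. The function $\detp(aQ_1+(1-a)Q_2)$ does not depend on these choices.

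\begin{lemma}\label{lem:demailly}
For $t\in(0,1)$,
\begin{multline}
\limsup_{k\to\infty}k^{-\ell-1}\sum_{tk<j\le k}\dim H^0(Y,L_1^j\otimes L_2^{k-j})\\
\le\pi^{-\ell}\int_t^1\int_Y\detp(aQ_1+(1-a)Q_2)\,d\nu\,da.
\end{multline}
\end{lemma}

\begin{proof}
Fix a Hermitian metric on $Y$ with volume form $\nu$. At each $y$, take holomorphic coordinates $\zeta$ which are centered and orthonormal at $y$. Multiplying each frame by the exponential of a holomorphic polynomial of degree two, we may arrange that $\phi_i(\zeta)=Q_i(\zeta)+O(|\zeta|^3)$, where $Q_i(\zeta)$ denotes the Hermitian form. The density of $\nu$ is $1+O(|\zeta|)$. By compactness, these estimates hold uniformly in $y$ on a ball of fixed radius.

Fix $R>0$ and define the positive continuous function
\begin{equation}
I_R(a,y)=\int_{|\zeta|\le R}e^{-aQ_1(\zeta)-(1-a)Q_2(\zeta)}\,d\zeta.
\end{equation}
Let $F$ be a holomorphic section of $L_1^j\otimes L_2^{k-j}$, written as a function in these frames. Then
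\begin{equation}
\begin{split}
\|F\|^2&\ge(1-o(1))\int_{|\zeta|\le R/\sqrt k}|F(\zeta)|^2e^{-jQ_1(\zeta)-(k-j)Q_2(\zeta)}\,d\zeta\\
&\ge(1-o(1))\,k^{-\ell}I_R(j/k,y)\,|F(0)|^2,
\end{split}
\end{equation}
uniformly in $F$, $y$ and $0\le j\le k$. For the second inequality, note that the weight is constant on each circle $\{e^{i\varphi}\zeta\}$, and that the mean of $|F|^2$ on this circle is at least $|F(0)|^2$. By \eqref{eq:bergman},
\begin{equation}
\dim H^0(Y,L_1^j\otimes L_2^{k-j})\le(1+o(1))\,k^\ell\int_YI_R(j/k,y)^{-1}\,d\nu(y).
\end{equation}
Summing over $j$, we see that the upper limit in the lemma is at most $\int_t^1\int_YI_R^{-1}\,d\nu\,da$. As $R\to\infty$, the integrand decreases to $\pi^{-\ell}\detp(aQ_1+(1-a)Q_2)$, because the Gaussian integral diverges unless the form is positive definite.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:morse}]
The quotients $W/T_x$ form a holomorphic vector bundle of rank $c$ on $X$. Let
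\begin{equation}
Y=\{([x],[w]):\ x\in\hat X,\ 0\ne w\in W/T_x\}
\end{equation}
be its bundle of lines. It has dimension $r+c-1=D-2$, which is positive because $r=0$ would force $D=1$. Let $L_1$ and $L_2$ be the duals of the line bundles with fibers $\C x$ and $\C w$. A section of $L_1^j\otimes L_2^{k-j}$ is then a holomorphic function of $(x,w)$ which is homogeneous of degree $j$ in $x$ and $k-j$ in $w$.

Let $F\in\cS_{k,j}$. Differentiating the identity $\partial_x^{j+1}F\equiv0$ with respect to $x\in\hat X$ gives
\begin{equation}
\partial_v\partial_x^jF\equiv0\qquad\text{for all }v\in T_x.
\end{equation}
Thus $(\partial_x^jF)(w)$ depends only on $x$ and on the class of $w$ in $W/T_x$, and so defines a section of $L_1^j\otimes L_2^{k-j}$. This section vanishes exactly when $F\in\cS_{k,j-1}$. Therefore
\begin{equation}\label{eq:graded}
\dim\cS_k-\dim\cS_{k,\lfloor tk\rfloor}\le\sum_{tk<j\le k}\dim H^0(Y,L_1^j\otimes L_2^{k-j}).
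\end{equation}

We now bring in the inner product of $f$. It gives a metric on $L_1$, and the quotient norm on $W/T_x$ gives one on $L_2$. Let $\nu$ be the volume form obtained by integrating the Fubini-Study volumes of the fibers against $\vol$.

Fix a unit vector $x\in\hat X$ and a unit vector $w_0\in T_x^\perp$, and use the coordinates \eqref{eq:graph}. Near $([x],[w_0])$, the manifold $Y$ is parametrized by $x(\zeta)$ and the class of $(0,0,w)$, where $w=w_0+\eta$ and $\eta\in\C^c$ is orthogonal to $w_0$. In the coordinates $(\zeta,\eta)$, the form $\nu$ has density one at the origin. The first weight is
\begin{equation}
\phi_1=\log|x(\zeta)|^2=|\zeta|^2+O(|\zeta|^4).
\end{equation}
The space $T_{x(\zeta)}$ is the graph of the linear map $B:\C\oplus\C^r\to\C^c$ given by
\begin{equation}
B(v_0,v)=v_0\big(\theta(\zeta)-\theta'(\zeta)\zeta\big)+\theta'(\zeta)v.
\end{equation}
The squared distance from $(0,0,w)$ to this graph is
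\begin{equation}
((I+BB^*)^{-1}w,w)=|w|^2-|\theta'(\zeta)^*w|^2+O(|\zeta|^4).
\end{equation}
The vector $\theta'(\zeta)^*w$ is the complex conjugate of $A_{x,w}\zeta+O(|\zeta|^2)$. Taking logarithms, we find that the second weight is
\begin{equation}
\phi_2=|\eta|^2-|A_{x,w_0}\zeta|^2+O(|\zeta|^3+|\eta|^3).
\end{equation}
Consequently, for $0<a<1$,
\begin{equation}
\detp(aQ_1+(1-a)Q_2)=(1-a)^{c-1}\detp\big(aI-(1-a)A_{x,w_0}^*A_{x,w_0}\big).
\end{equation}
Each fiber of $Y$ has volume $\pi^{c-1}/(c-1)!$. So the integral of this function against $\pi^{-(D-2)}\nu$ is $(1-a)^{c-1}J_f(a,1-a)/(c-1)!$. Since $\dim\cS_k\sim k^{D-1}/(D-1)!$, the claim follows from \eqref{eq:graded} and Lemma \ref{lem:demailly}.
\end{proof}

The remaining lemma is calculus. The curve \eqref{eq:curve} and the function $E_b$ also appear in Sections 4 and 5 of \cite{SubagTAP}. Primes below denote derivatives in $b$.

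\begin{proof}[Proof of Lemma \ref{lem:curve}]
Each $z_i(b)$ increases from $0$ to $\infty$ with positive derivative, so $U_b$ decreases from $\infty$ to $1$ and $U_b'<0$. The function $n_i\log(1+z_i)+b^2p_i/z_i$ tends to infinity at both ends of $(0,\infty)$, and its only critical point is $z_i(b)$. Thus $z(b)$ minimizes $V+b^2U$. Choosing $b$ with $U_b=U(z)$ proves the first claim. We also obtain $V_b'=-b^2U_b'$.

Put $y_i=bp_i/z_i(b)$. By \eqref{eq:curve},
\begin{equation}\label{eq:y}
\frac{n_i}{y_i}-\frac{y_i}{p_i}=b,\qquad E_b=b+\sum_iy_i,\qquad E_b'=1-\sum_i\frac{p_i}{2+z_i(b)}.
\end{equation}
So $E_b'$ increases strictly to $1$, and $E_b\to E_0:=\sum_i\sqrt{p_in_i}$ as $b\to0$. Define $\Gamma_b=V_b-b^2U_b$, which extends continuously by $\Gamma_0=0$. Then
\begin{equation}\label{eq:Gamma}
\Gamma_b'=-2bE_b',\qquad(U_bV_b)'=U_b'\Gamma_b,\qquad U_bV_b=E_b^2+U_b\Gamma_b.
\end{equation}
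By the first identity, $\Gamma_b$ increases on the (possibly empty) initial interval where $E_b'<0$, and then decreases strictly to $-\infty$. Let $b_*\ge0$ be its largest zero. Then $\Gamma_b\ge0$ on $[0,b_*]$, while $\Gamma_b<0$ and $E_b'>0$ on $(b_*,\infty)$.

By the second identity, $U_bV_b$ is non-increasing up to $b_*$ and strictly increasing afterwards. The first claim shows that its infimum is $\Lambda$. Finally, $U_b\Gamma_b\to0$ as $b\downarrow b_*$; when $b_*=0$ this holds because $U_b=O(1/b)$ and $\Gamma_b=O(b^2)$. The third identity now gives $\Lambda=E_{b_*}^2$.
\end{proof}

If $\sum_ip_i\le2$, then $E_b'>0$ for all $b>0$. Hence $b_*=0$ and $\Lambda=(\sum_i\sqrt{p_in_i})^2$, which is the value quoted after Corollary \ref{cor:lpp}.

\section{Proof of Proposition \ref{prop:complexity}}\label{sec:complexity}

Put $\kappa_{ij}=1-\delta_{ij}/p_i$, and divide $\{1,\dots,mN\}$ into blocks of sizes $mn_1,\dots,mn_d$. Let $A$ be a complex symmetric matrix whose entries on and above the diagonal are independent centered circular Gaussians, with
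\begin{equation}\label{eq:A}
\E|A_{\alpha\beta}|^2=(1+\delta_{\alpha\beta})\kappa_{ij}\qquad\text{for $\alpha$ in block $i$ and $\beta$ in block $j$.}
\end{equation}
Let $\sigma_1,\dots,\sigma_{mN}$ be the singular values of $A/\sqrt m$. Define $\mu_m=\frac1{2m}\sum_l(\delta_{\sigma_l}+\delta_{-\sigma_l})$, a measure of total mass $N$. The following lemma is proved in Appendix \ref{app:cov}.

\begin{lemma}\label{lem:hessian}
We have
\begin{equation}\label{eq:rhom}
\rho_m(v)=e^{-v}\,\E[\detp(vI-A^*A)]\prod_i\frac{p_i^{mn_i}}{(mn_i)!}.
\end{equation}
The moments of $\E\mu_m$ converge to those of a symmetric, compactly supported measure $\mu$. For large $E$, we have $\int(E-x)^{-1}\mu(dx)=\sum_iy_i$, where $y$ is the unique solution near $0$ of
\begin{equation}\label{eq:dyson}
\frac{n_i}{y_i}=E-\sum_j\kappa_{ij}y_j,\qquad1\le i\le d.
\end{equation}
\end{lemma}

We define the complexity function by
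\begin{equation}
\Omega(E)=\int\log|E-x|\,\mu(dx),\qquad\Sigma(E)=\sum_in_i\Big(1+\log\frac{p_i}{n_i}\Big)-E^2+2\Omega(E).
\end{equation}

\begin{lemma}\label{lem:Sigma}
The measure $\mu$ is supported in $[-\sqrt\Lambda,\sqrt\Lambda]$. For $b>b_*$ and $E>\sqrt\Lambda$,
\begin{equation}\label{eq:parabola}
\frac{E^2}{U_b}+\Sigma(E)\le V_b-\Big(1-\frac1{U_b}\Big)(E-E_b)^2.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:curve}, the map $b\mapsto E_b$ is a real analytic diffeomorphism from $(b_*,\infty)$ to $(\sqrt\Lambda,\infty)$. The numbers $y_i$ in \eqref{eq:y} solve \eqref{eq:dyson} at $E=E_b$, and $y_i=n_i/b+O(b^{-3})$ as $b\to\infty$. Hence, for large $b$,
\begin{equation}\label{eq:stieltjes}
\int\frac{\mu(dx)}{E_b-x}=E_b-b.
\end{equation}
The Stieltjes transform of $\mu$ therefore continues analytically along $(\sqrt\Lambda,\infty)$. Its expansion in powers of $1/E$ has non-negative coefficients, namely the moments of $\mu$. By Pringsheim's theorem the expansion converges for $E>\sqrt\Lambda$. This proves the claim on the support, and extends \eqref{eq:stieltjes} to all $b>b_*$.

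It follows that $\Sigma'(E_b)=-2b$. By \eqref{eq:Gamma}, the difference $\Sigma(E_b)-\Gamma_b$ is constant. As $b\to\infty$, we have $E_b=b+N/b+O(b^{-3})$, $z_i(b)\sim b^2p_i/n_i$ and $\Omega(E_b)=N\log b+o(1)$. So both $\Sigma(E_b)$ and $\Gamma_b$ equal $\sum_in_i\log(b^2p_i/n_i)-b^2-N+o(1)$, and
\begin{equation}\label{eq:SigmaGamma}
\Sigma(E_b)=\Gamma_b=V_b-E_b^2/U_b,\qquad b>b_*.
\end{equation}
Finally, $\Omega$ is concave on $(\sqrt\Lambda,\infty)$, and $\Omega'(E_b)=(1-1/U_b)E_b$ by \eqref{eq:stieltjes}. Bounding $\Omega$ by its tangent line at $E_b$ and using \eqref{eq:SigmaGamma} gives \eqref{eq:parabola}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:complexity}]
We treat the determinant by regularization and concentration, as in \cite{McKenna,Kivimae}. Put $\bar E=\sqrt{U_bV_b}$ and $\eta=\bar E-\sqrt\Lambda>0$. For $E\ge\bar E$, let $\lambda_E(x)=\log\max(E-x,\eta)$. This function is $\eta^{-1}$-Lipschitz, satisfies $\int\lambda_E\,d\mu=\Omega(E)$, and gives the bound
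\begin{equation}
\detp(E^2I-A^*A/m)\le\exp\Big(2m\int\lambda_E\,d\mu_m\Big).
\end{equation}
By the Hoffman-Wielandt inequality for singular values, the exponent is a $2\sqrt N\eta^{-1}$-Lipschitz function of $A$ in the Hilbert-Schmidt norm. The variances in \eqref{eq:A} are at most $2$. Gaussian concentration therefore gives
\begin{equation}
\E\detp(E^2I-A^*A/m)\le C\exp\Big(2m\int\lambda_E\,d(\E\mu_m)\Big),
\end{equation}
with $C$ independent of $m$ and $E$. By Lemma \ref{lem:hessian}, $\E\mu_m\to\mu$ in the Wasserstein-$1$ distance, so the integral converges to $\Omega(E)$ uniformly in $E\ge\bar E$. Using \eqref{eq:rhom} and $k!\ge(k/e)^k$, we conclude that
\begin{equation}
\rho_m(mE^2)\le\exp(m\Sigma(E)+o(m))\qquad\text{uniformly in }E\ge\bar E.
\end{equation}
After the substitution $v=mE^2$, the bound \eqref{eq:parabola} gives
\begin{equation}
\int_{m\bar E^2}^\infty e^{v/U_b}\rho_m(v)\,dv\le e^{mV_b+o(m)}\int_0^\infty2mE\,e^{-m(1-1/U_b)(E-E_b)^2}\,dE.
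\end{equation}
Since $U_b>1$, the last integral is $O(\sqrt m)$.
\end{proof}

\begin{remark}\label{rem:constants}
Lemmas \ref{lem:curve} and \ref{lem:Sigma} do not use that the $n_i$ are integers, once $\mu$ is defined by \eqref{eq:dyson}. For $n=(\gamma,1-\gamma)$, the system \eqref{eq:dyson} is the one defining $\mu_{p_1,p_2,\gamma}$ in \cite{Kivimae}, and $\Sigma$ is twice the complexity $\Sigma_{p_1,p_2,\gamma}$ of that paper. By \eqref{eq:SigmaGamma}, $\Sigma$ is negative on $(\sqrt\Lambda,\infty)$ and tends to $0$ at $\sqrt\Lambda$. Thus $\sqrt\Lambda$ is the constant $E_{p_1,p_2,\gamma;0}$ of \cite{Kivimae}.
\end{remark}

\section{Proof of Proposition \ref{prop:lower}}\label{sec:lower}

The argument uses the TAP inequality at a multi-samplable overlap, an idea from \cite{SubagTAP}. We derive the form we need directly, and combine it with Gr\"onwall's inequality so that no convergence assumption is required. In this section $\Lambda=\Lambda(\gamma,p)$.

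Let $dx$ be the uniform probability measure on the product of the unit spheres of the $\C^{n_i}$. On this space define
\begin{equation}
H(x)=2\sqrt N\Re h(x),\qquad R(x,x')=((x_i,x_i'))_{i\le d},\qquad\Phi(x)=\bigotimes_ix_i^{\otimes p_i}.
\end{equation}
With $\xi(q)=\prod_iq_i^{p_i}$, we have $(\Phi(x),\Phi(x'))=\xi(R(x,x'))$ and $\E H(x)H(x')=2N\Re\xi(R(x,x'))$. Also $\max H=2\sqrt{NM(h)}$.

Suppose that the proposition fails. Since $\sqrt{M(h)}$ is a $1$-Lipschitz function of the Gaussian coefficients, there are then $0<E<\sqrt\Lambda$ and a subsequence along which
\begin{equation}\label{eq:assume}
\E\max H\le2NE,\qquad\P(\max H\le2NE)\to1.
\end{equation}
For $\beta\ge0$, let $Z=\int e^{\beta H}dx$, and write $\langle\cdot\rangle$ for the average over independent samples $x^1,x^2,\dots$ from the Gibbs measure $Z^{-1}e^{\beta H}dx$. Put $\Delta_N(\beta)=\beta^2-N^{-1}\E\log Z$. Gaussian integration by parts gives
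\begin{equation}
\Delta_N'(\beta)=2\beta\,\E|\langle\Phi\rangle|^2\in[0,2\beta].
\end{equation}
Passing to a further subsequence, $\Delta_N$ converges locally uniformly to a locally Lipschitz function $\Delta\ge0$ with $\Delta(0)=0$. As $\E\log Z$ is convex in $\beta$, we have $\Delta_N'\to\Delta'$ wherever $\Delta$ is differentiable. All limits in $N$ below are taken within this subsequence.

For the next two lemmas, fix a point of differentiability $\beta>0$ with $\omega:=\Delta'(\beta)/(2\beta)>0$. For $q\in\C^d$, let $\cQ_{k,\epsilon}(q)$ be the set of tuples $(x^1,\dots,x^k)$ such that $|R(x^a,x^{a'})-q|\le\epsilon$ for all $a<a'$.

\begin{lemma}\label{lem:ramsey}
There is $q\in(0,1]^d$ with $\xi(q)\ge\omega/8$ such that, for all $k\ge2$ and $\epsilon>0$,
\begin{equation}\label{eq:samplable}
\limsup_{N\to\infty}\E\langle\mathbf 1_{\cQ_{k,\epsilon}(q)}\rangle>0.
\end{equation}
\end{lemma}

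\begin{proof}
Put $\alpha=\sqrt{\omega/2}$. For large $N$, the event $|\langle\Phi\rangle|\ge\alpha$ has probability at least $\omega/4$. On this event let $v=\langle\Phi\rangle/|\langle\Phi\rangle|$. The set $\{x:\Re(\Phi(x),v)\ge\alpha/2\}$ has Gibbs mass at least $\alpha/2$, and any $k$ of its points satisfy
\begin{equation}\label{eq:aligned}
\Big|\sum_{a=1}^k\Phi(x^a)\Big|^2\ge k^2\omega/8.
\end{equation}
Divide the closed unit polydisc of $\C^d$ into finitely many cells of diameter at most $1/k$. By Ramsey's theorem, there is $K$ independent of $N$ such that any sequence of $K$ configurations has a subsequence of length $k$ whose overlaps $R(x^a,x^{a'})$, $a<a'$, all lie in one cell. With probability at least $(\omega/4)(\alpha/2)^K$, the first $K$ samples lie in the set above. There are finitely many cells and subsequences, and the samples are exchangeable. So there is a point $q^k$ of some cell such that, for infinitely many $N$, the first $k$ samples lie in $\cQ_{k,1/k}(q^k)$ and satisfy \eqref{eq:aligned} with probability bounded away from zero.

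Any limit point $q$ of $(q^k)$ satisfies \eqref{eq:samplable}. Expanding the square in \eqref{eq:aligned} gives $\Re\xi(q)\ge\omega/8$. It remains to show that $q_i\ge0$. Take a tuple in $\cQ_{2l,\epsilon}(q)$, and let $u$ and $u'$ be the averages of $x_i^a$ over its first and second halves. Then $|u|^2$ and $|u'|^2$ equal $\Re q_i+O(\epsilon+1/l)$, while $(u,u')=q_i+O(\epsilon)$. The Cauchy-Schwarz inequality gives $|q_i|\le\Re q_i$ in the limit. So $q_i\in[0,1]$, and $q_i>0$ because $\xi(q)>0$.
\end{proof}

\begin{lemma}\label{lem:tap}
For this $q$, we have $q_i<1$ for all $i$, and
\begin{equation}
\Delta(\beta)\ge\Big(1-\frac{E^2}\Lambda\Big)\sum_i\gamma_i\log\frac1{1-q_i}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $k\ge2$ and a small $\epsilon>0$, and write $\cQ=\cQ_{k,\epsilon}(q)$. The constants in $O(\epsilon)$ may depend on $k$, but not on $N$. For a tuple in $\cQ$, define $\hat x_i=\sum_ax_i^a/|\sum_ax_i^a|$. Then $(x_i^a,\hat x_i)=\sqrt{\tilde q_i}+O(\epsilon)$, where $\tilde q_i=q_i+(1-q_i)/k$. Set
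\begin{equation}
\tau=\sqrt{\xi(\tilde q)},\qquad\bar U=1+\sum_ip_i\frac{1-q_i}{q_i},\qquad\tilde H=\sum_{a=1}^kH(x^a)-k\tau H(\hat x).
\end{equation}
Since $\xi(\tilde q)\ge\xi(q)(1+(\bar U-1)/k)$, we have
\begin{equation}\label{eq:var}
\frac{\E\tilde H^2}{2N}=k+k(k-1)\xi(q)-k^2\xi(\tilde q)+O(\epsilon)\le k(1-\xi(q)\bar U)+O(\epsilon).
\end{equation}

The Gram determinant of $k$ independent uniform unit vectors in $\C^{n_i}$ is a product of independent $\mathrm{Beta}(n_i-l,l)$ variables, $1\le l<k$. Its moment of order $-(n_i-k)$ is thus polynomially bounded in $n_i$. By Markov's inequality, it is at most $t$ with probability at most $e^{o(N)}t^{n_i-k}$. On $\cQ$, this determinant is at most $k(1-q_i)^{k-1}+C_k\epsilon$ for some $C_k>0$. Hence $\cQ$ has measure at most $\exp(NS_{k,\epsilon}+o(N))$, where
\begin{equation}\label{eq:entropy}
S_{k,\epsilon}=\sum_i\gamma_i\log\big(k(1-q_i)^{k-1}+C_k\epsilon\big).
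\end{equation}

On the event $\max H\le2NE$, we have $\sum_aH(x^a)\le\tilde H+2Nk\tau E$. By \eqref{eq:assume}, \eqref{eq:var}, and Markov's inequality applied to $\int_\cQ e^{\beta\tilde H}$, with probability tending to one
\begin{equation}
\frac1N\log\int_\cQ e^{\beta\sum_aH(x^a)}\le2k\beta\tau E+S_{k,\epsilon}+k\beta^2(1-\xi(q)\bar U)+O(\epsilon)+o(1).
\end{equation}
The integral on the left equals $Z^k\langle\mathbf 1_\cQ\rangle$. By \eqref{eq:samplable} and Gaussian concentration of $\log Z$, for infinitely many $N$ the left-hand side is at least $k(\beta^2-\Delta(\beta))-o(1)$ with probability bounded away from zero. Therefore
\begin{equation}
\Delta(\beta)\ge-S_{k,\epsilon}/k+\beta^2\xi(q)\bar U-2\beta\tau E-O(\epsilon).
\end{equation}
Letting $\epsilon\to0$ shows that $q_i<1$ for all $i$. Put $\bar V=-\sum_i\gamma_i\log(1-q_i)$. Letting $k\to\infty$ next, we get
\begin{equation}
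\Delta(\beta)\ge\bar V+\beta^2\xi(q)\bar U-2\beta\sqrt{\xi(q)}E\ge\bar V-E^2/\bar U.
\end{equation}
The choice $z_i=q_i/(1-q_i)$ in \eqref{eq:UV} shows that $\bar U\bar V\ge\Lambda$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We have $-\log(1-q_1)\ge q_1\ge\xi(q)\ge\omega/8$. So Lemma \ref{lem:tap} gives
\begin{equation}
\Delta'(\beta)\le\frac{16\beta}{\gamma_1(1-E^2/\Lambda)}\,\Delta(\beta)
\end{equation}
at each point of differentiability where $\Delta'(\beta)>0$. The same bound is trivial where $\Delta'(\beta)=0$. Gr\"onwall's inequality now gives $\Delta\equiv0$. But \eqref{eq:assume} implies $\Delta(\beta)\ge\beta^2-2\beta E$, which is positive for $\beta>2E$. This is a contradiction.
\end{proof}

\section{Proof of Corollaries \ref{cor:bilinear}, \ref{cor:lpp}, and \ref{cor:real}}\label{sec:cor}

\begin{proof}[Proof of Corollary \ref{cor:bilinear}]
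The pure model is $h(x,y)=x^tGy$. After unitary changes of coordinates it equals $\sum_l\sigma_lx_ly_l$, where a.s.\ $\sigma_1>\sigma_2>\dots>0$. The critical points with positive value are the pairs $([e_l],[e_l])$. For $l>1$, the value increases when both vectors are rotated towards $e_1$. So $\Crit_h(u)\le\mathbf 1\{\sigma_1^2>u\}$, and Theorem \ref{thm:comparison} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lpp}]
We use the degeneration of a Segre variety to its staircase triangulation (see \cite{Sturmfels}), written out explicitly. For $v\in\prod_i\{1,\dots,n_i\}$, realize the weight at $v$ as $|g_v|^2$, with $g_v$ independent standard complex Gaussians. Put $\ell(v)=\sum_i(v_i-1)$, and consider the Gaussian models
\begin{equation}
f_\epsilon(x)=\sum_vg_v\,\epsilon^{-\ell(v)(\ell(v)+1)/2}\prod_{i=1}^dx_{i,v_i},\qquad\epsilon>0.
\end{equation}
We claim that $L(n)\le\liminf_{\epsilon\to0}M(f_\epsilon)$ a.s. The corollary then follows from Theorem \ref{thm:main} and Fatou's lemma.

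Fix a path $\pi_0,\dots,\pi_{N-d}$. For $2\le a\le n_i$, let $\tau(i,a)$ be the step at which its $i$-th coordinate changes from $a-1$ to $a$. The set $T(v)=\{\tau(i,a):1\le i\le d,\ 2\le a\le v_i\}$ consists of $\ell(v)$ distinct positive integers. Its sum is therefore at least $\ell(v)(\ell(v)+1)/2$. Equality holds exactly when $T(v)=\{1,\dots,\ell(v)\}$, that is, when $v=\pi_{\ell(v)}$.

Put $\lambda_t=\bar g_{\pi_t}/\bar g_{\pi_{t-1}}$, and evaluate $f_\epsilon$ at the point
\begin{equation}
x_{i,j}=\prod_{a=2}^j\epsilon^{\tau(i,a)}\lambda_{\tau(i,a)}.
\end{equation}
As $\epsilon\to0$, the factor multiplying $g_v$ tends to $\bar g_v/\bar g_{\pi_0}$ if $v$ lies on the path, and to $0$ otherwise. The variance function is the sum of the squared moduli of these factors. So the normalized value at this point tends to $\sum_t|g_{\pi_t}|^2$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:real}]
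Let $\tilde f$ be an independent copy of $f$. Then $f_\C=(f+i\tilde f)/\sqrt2$ is a complex Gaussian model. At real points it has the same variance as $f$, and $f^2\le2|f_\C|^2$. Thus $M_\R(f)\le2M(f_\C)$, which gives the bound.

For sharpness, take $d=1$. Let $P_0,\dots,P_p$ be the Lagrange polynomials of degree $p$ for the nodes $0,\dots,p$, and put
\begin{equation}
f(x)=\sum_{l=2}^n\sum_{a=0}^pg_{l,a}\,x_1^pP_a(x_l/x_1),
\end{equation}
where $x_1,\dots,x_n$ now denote scalar coordinates. At points with $x_1=1$ and $x_l\in\{0,\dots,p\}$, the variance is $n-1$, and the largest value of $f$ is $\sum_l\max_ag_{l,a}$. Hence
\begin{equation}
\E M_\R(f)\ge(n-1)\big(\E\max_ag_{2,a}\big)^2=(n-1)(2+o(1))\log p\qquad\text{as }p\to\infty.
\end{equation}
On the other hand, $z=p\log p$ gives $\Lambda(n,p)\le n(1+o(1))\log p$. The ratio therefore approaches $2$ as $n,p\to\infty$.
\end{proof}

\appendix

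\section{Covariance Computations and the Limiting Measure}\label{app:cov}

\begin{proof}[Proof of Lemma \ref{lem:hessian}]
By unitary invariance of the pure model, the integrand in \eqref{eq:rho} is constant. Use the chart $x_i=(1,\zeta_i/\sqrt{p_i})$, with $\zeta_i\in\C^{mn_i}$. In this chart the covariance of $h_{mn+1,p}$ is
\begin{equation}
\prod_i\Big(1+\frac{(\zeta_i,\zeta_i')}{p_i}\Big)^{p_i}=1+(\zeta,\zeta')+\frac12\sum_{i,j}\kappa_{ij}(\zeta_i,\zeta_i')(\zeta_j,\zeta_j')+\cdots.
\end{equation}
The Taylor coefficients of $h$ are therefore independent, and those of order zero and one are standard. So the chart has the form \eqref{eq:graph}. The coefficient of $\zeta_\alpha\zeta_\beta$ has variance $\kappa_{ij}$ for $\alpha\ne\beta$, and that of $\zeta_\alpha^2$ has variance $\kappa_{ii}/2$. Hence $A_{x,G_x}$ has the law \eqref{eq:A}. The metric on the $i$-th factor is $p_i$ times its standard Fubini-Study metric, so $\pi^{-mN}\vol(X)=\prod_ip_i^{mn_i}/(mn_i)!$. This proves \eqref{eq:rhom}.

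For the second claim we use Wigner's moment method. Fix $\alpha$ in block $i$, and expand $m^{-k}\E[((AA^*)^k)_{\alpha\alpha}]$ over closed walks of length $2k$. A walk contributes only if it uses each of its edges at least twice. Walks with at most $k$ distinct vertices contribute $O(1/m)$ in total. Each remaining walk goes around a tree, and crosses each edge twice, at times of opposite parity. Since $A^*=\bar A$, each edge then contributes the variance of its entry. Splitting the walk at its first return to $\alpha$, we find that the limits $c_{i,k}$ exist and satisfy
\begin{equation}
c_{i,0}=1,\qquad c_{i,k+1}=\sum_{l=0}^k\sum_j\kappa_{ij}n_jc_{j,l}c_{i,k-l}.
\end{equation}
In particular $c_{i,k}\le(4N)^k$. So the moments of $\E\mu_m$ converge to those of a symmetric, compactly supported measure $\mu$, whose moment of order $2k$ is $\sum_in_ic_{i,k}$. For large $E$, the recursion says that $y_i=n_i\sum_kc_{i,k}E^{-2k-1}$ solves \eqref{eq:dyson}. The solution near $0$ is unique because $y\mapsto(n_i/(E-\sum_j\kappa_{ij}y_j))_i$ is a contraction there.
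\end{proof}

\section{Proof of Lemma \ref{lem:KR}}\label{app:KR}

The case $r=0$ is trivial, so let $r\ge1$. In a chart \eqref{eq:graph}, put $\chi(\zeta)=(x(\zeta),G)$ and $\psi=|\chi|^2/|x(\zeta)|^2$. Where $\psi>0$, the critical points of $\psi$ are the zeros of
\begin{equation}
Z(\zeta)=\partial\chi-\chi\,\partial\log|x(\zeta)|^2\in\C^r.
\end{equation}
This is the local form of a smooth Gaussian section of a vector bundle on $X$, namely the covariant derivative of $\chi$. Write
\begin{equation}
\chi(\zeta)=g_0+g_1^t\zeta+\tfrac12\zeta^tA\zeta+O(|\zeta|^3).
\end{equation}
Here $g_0\in\C$ and $g_1\in\C^r$ are standard complex Gaussians, $A$ has the law of $A_{x,G_x}$, and the three are independent. Then
\begin{equation}
Z(\zeta)=g_1+A\zeta-g_0\bar\zeta+O(|\zeta|^2).
\end{equation}
In particular, the section is a non-degenerate Gaussian vector at every point of $X$. By Proposition 6.5 of \cite{AW}, it a.s.\ has no degenerate zeros, and the Kac-Rice formula with weights (Theorem 6.4 of \cite{AW}) applies. It states that the expected number of zeros satisfying a condition is the integral over $X$ of a product of two factors. The first is the density of $Z$ at $0$. The second is the expectation, given $Z=0$, of the absolute real Jacobian of $Z$ times the indicator of the condition. Our condition is open, so its indicator is an increasing limit of continuous weights.

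This integrand is intrinsic, so we may compute it at the center of each chart. The density of $g_1$ at $0$ is $\pi^{-r}$. Takagi's factorization reduces $A$ to a non-negative diagonal matrix by a unitary change of $\zeta$, and shows that the absolute Jacobian is $|\det(|g_0|^2I-A^*A)|$. Given $g_1=0$, we have
\begin{equation}
\log\psi(\zeta)=\log|g_0|^2+\Re(\zeta^tA\zeta/g_0)-|\zeta|^2+O(|\zeta|^3).
\end{equation}
So the critical value is $|g_0|^2$, and the Hessian is negative definite exactly when $\|A\|<|g_0|$. The integrand is therefore
\begin{equation}
\pi^{-r}\,\E\big[\detp(|g_0|^2I-A^*A)\,\mathbf 1\{|g_0|^2>u\}\big].
\end{equation}
Since $|g_0|^2$ is exponential with mean one, integration over $X$ gives the lemma. \qed

\end{document}
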